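\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\edge}[1]{\langle #1 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Asynchronous Contour Needs Polynomially Many Iterations in the Worst Case at Every Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Contour} algorithm finds connected components by repeatedly applying a minimum-mapping operator of order $h$ to every edge. Its fastest implementations are asynchronous: they update a single label array in place. We bound the number of iterations of this form of the algorithm on $n$ vertices and $p$ threads, in the worst case over graphs, vertex IDs, edge orders and thread interleavings. For every $h\ge2$, at least $p\lfloor (n/p^4)^{1/(2h)}/(2h)\rfloor$ iterations can be necessary, with or without atomic operations. For every $h\ge3$, $\mathcal{O}(p\,n^{1/(h-2)}\log n)$ iterations suffice when the updates are atomic. Thus, for atomic updates, fixed $h\ge2$ and $p\le n^{1/8}$, the worst case is $p\,n^{\Theta(1/h)}$. With polylogarithmically many threads, it is polylogarithmic exactly when $h=\Omega(\log n/\log\log n)$. At every fixed order, the number of iterations can also be linear in the diameter, even when one thread scans the same edge list in each iteration. The logarithmic bound stated for synchronous \emph{Contour} therefore cannot be extended to the asynchronous algorithm. The lower bound is built from a self-reproducing tree that is encoded as an addition chain.
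\end{abstract}

\begin{IEEEkeywords}
connected components, asynchronous algorithm, lower bound, path compression
\end{IEEEkeywords}

\section{Introduction}
Connected components are among the first things computed about a large graph. Many parallel programs for this task keep one label per vertex, treat the labels as parent pointers, and lower them until each component has a single label. Such programs are easy to write, but their running times are often hard to establish \cite{liutarjan}.

Three families are in common use. Label propagation compares the labels at the two ends of each edge, and its number of iterations can be as large as the diameter. Hooking-compressing methods \cite{sv,fastsv} also redirect the parents of the two ends and shorten the resulting trees. Union-find methods \cite{tvl,connectit} follow the pointers all the way to the roots. They need one pass over the edges, but a single edge can be expensive.

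The \emph{Contour} algorithm of Du, Alvarado Rodriguez, Li, Dindoost and Bader \cite{contour} joins these families through one parameter, the order $h$. Its operator follows $h$ pointers from each end of an edge and redirects the vertices it passes to the smaller of the two labels it reaches. Order one is label propagation. With unbounded order, one thread and in-place updates, the algorithm is union-find with path compression.

Du \emph{et al.} state that any order $h\ge2$ gives convergence in $\mathcal{O}(\log d_{max})$ iterations, where $d_{max}$ is the largest diameter of a component. Their argument is for a synchronous form that writes to a second array. For performance they then switch to asynchronous, in-place updates, which they report to converge faster. The default variant \emph{C-2} (order $2$) and the fastest variant \emph{C-m} (order $1024$) are both asynchronous. We ask how many iterations this form needs, and how much a higher order can help. We do not use the synchronous bound.

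Our contributions are the following. All bounds are worst-case over graphs, IDs, edge orders and interleavings.
\begin{enumerate}
\item For every $h\ge2$, asynchronous \emph{Contour} on $p$ threads can need $p\lfloor (n/p^4)^{1/(2h)}/(2h)\rfloor$ iterations (Theorem~\ref{thm:lower}). The example uses one fixed edge list, and it applies with or without atomic operations. For fixed $h$, its iteration count is linear in its diameter.
\item For every $h\ge3$, the algorithm with atomic updates converges in $\mathcal{O}(p\,n^{1/(h-2)}\log n)$ iterations (Theorem~\ref{thm:upper}). For bounded $p$ and large fixed $h$, the exponents of the two bounds differ by a factor of about two.
\item With atomic updates and polylogarithmically many threads, the order needed for polylogarithmic convergence is $\Theta(\log n/\log\log n)$ (Corollary~\ref{cor:threshold}).
\end{enumerate}

\section{Asynchronous Contour Algorithm}
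\subsection{Problem Description}
Let $G=\edge{V,E}$ be a simple undirected graph with $n$ vertices and $m$ edges. Vertices are identified with their IDs $0,\dots,n-1$. The label array starts as $L[v]=v$. Labels only decrease, so the pointers $v\to L[v]$ form a forest in which every root is the smallest vertex of its tree. A vertex that stops being a root never becomes one again. We write $L^i$ for the $i$-fold application of $L$. The algorithm has \emph{converged} when every vertex points to the smallest vertex of its component.

\subsection{In-Place Minimum-Mapping Operator}
\begin{definition}[Application of Order $h$]
To apply the operator to an edge $\edge{w,v}$, a thread sets $w_0=w$ and $v_0=v$, and reads
\[
w_{i+1}=L[w_i],\qquad v_{i+1}=L[v_i]\qquad(0\le i<h).
\]
It computes $z=\min(w_h,v_h)$. It then performs the conditional assignment $L[x]\leftarrow\min(L[x],z)$ for every $x$ in $\{w_0,\dots,w_{h-1},v_0,\dots,v_{h-1}\}$.
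\end{definition}

This is the operator $MM^h$ of \cite{contour} with the update array removed. An \emph{iteration} applies it once to every edge, and iterations are separated by barriers. There are $p$ threads. Each performs one application at a time, and their steps may interleave arbitrarily. Each read and each conditional assignment is atomic, as in the compare-and-swap implementation in \cite{contour}.

\begin{definition}[Worst-Case Iteration Count]
$I(n,h,p)$ is the largest number of iterations needed to converge, over all graphs with at most $n$ vertices, all ID assignments, and all executions of order $h$ with at most $p$ threads.
\end{definition}

If $v$ points to the smallest vertex of its component, an application to $\edge{w,v}$ makes $w$ point there too. Hence every execution converges within $d_{max}\le n-1$ iterations.

\section{Lower Bound Construction}
\subsection{Main Idea}
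When an edge joins two trees, the operator merges them unless it stops short of a root. A root can therefore be kept alive by supplying it with a deep path to cut off in each iteration. Deep paths can be made by using up other roots. To last for $T$ iterations, each root that is used up should protect about $T$ others. The difficulty is that in-place updates flatten a path as soon as it is used.

We use a tree that regains its shape after consuming a single root. It supplies $b$ deep paths, and $p$ threads read each path before any of them writes to it. The vertices that were cut off are then taken back from the protected roots through further deep paths. The rest of the graph makes these operations happen in the right order in every iteration.

Throughout this section, fix integers $h\ge2$, $p\ge1$ and $b\ge1$ with $pb\ge2$, and put
\[
q=h-2,\qquad T=pb.
\]

\subsection{Pattern Tree}
\begin{definition}[Pattern Tree]
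The tree $P$ has a root from which hang $b$ \emph{legs}, each a path of $q$ nodes. The root and the leg nodes are the \emph{core} nodes. From every core node hangs a \emph{tail}, a path of $q$ further nodes. The lowest node of a leg is its \emph{foot}, and the lowest node of a tail is its \emph{tip}. If $q=0$, the root is the only node and serves as every foot and as the only tip.
\end{definition}

List the nodes in breadth-first order. Give the root the number $1$. Give each later node the number of the preceding node plus the number of its own parent. The numbers increase strictly, and we identify each node with its number. Let $\Delta$ be the set of numbers and let $W=\max\Delta$. If $\delta^-$ is the element of $\Delta$ just before $\delta$, then
\begin{equation}\label{eq:parent}
\text{the parent of $\delta$ is } \delta-\delta^-.
\end{equation}
For example, $h=3$ and $b=2$ give $\Delta=\{1,2,3,4,6,9\}$, with feet $2,3$ and tips $4,6,9$.

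\begin{lemma}[Pattern Size]\label{lem:pattern}
$|\Delta|\le(h-1)^2b$ and $W\le(hb)^{2h-4}$.
\end{lemma}
\begin{proof}
There are $(q+1)(qb+1)\le(q+1)^2b$ nodes, and the depth is $2q$. At each positive depth, a leg and the tails hanging from it contain at most $q$ nodes, and the tail of the root contains at most one. So a level has at most $qb+1$ nodes. Each of them increases the current number by at most the largest number on the previous level. A level therefore multiplies the largest number by at most $qb+2\le hb$.
\end{proof}

\subsection{Graph Description}
Let $D=TW$. For each \emph{column} $x\in\{1,\dots,D\}$, let $\lambda(x)=\lceil x/W\rceil$. The graph contains the vertex $0$ and, for each column $x$, a \emph{hub} $H_x$ and \emph{cells} $c(x,1),\dots,c(x,\lambda(x))$. By convention, $H_{D+1}=0$, and $c(x,s)=0$ if $s>\lambda(x)$ or $x=D+1$. Thus $c(x,s)\ne0$ exactly when $(s-1)W<x\le D$.

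\begin{definition}[Fuse]
A \emph{fuse} with source $\sigma$ and target column $x$ is a path
\[
\sigma,\ e_1,\dots,e_h=f_0,\ f_1,\dots,f_T=H_x
\]
whose interior vertices are new. Its \emph{$s$-th edge} is $\edge{f_{s-1},f_s}$.
\end{definition}

We add three kinds of fuses.
\begin{itemize}
\item \emph{Transfer fuses.} There is one from $H_y$ to $H_x$ whenever $1\le x<y\le D$ and $y-x\in\Delta$. There is also one from $H_{D+1}=0$ to every hub.
\item \emph{Waiting fuses.} For $2\le j\le\lambda(y)$, there is one from $c(y,j)$ to $H_{y+1-\varphi}$, where $\varphi\in\Delta$ is the foot of leg number $\lceil j/p\rceil$. This hub exists because $y>W$.
\item \emph{Starting fuses.} There is one from $c(x,1)$ to $H_x$ for every column $x$. As an exception, these fuses have no vertices $e_i$, and $f_0$ is the source itself.
\end{itemize}

The vertices defined so far are the \emph{skeleton}. Each skeleton vertex $v$ gets its own set $Q_v$ of $2(T+2)$ vertices, consisting of $v$ and new vertices. The complete graph on $Q_v$ splits into $T+2$ Hamiltonian paths \cite{alspach}. To \emph{refresh} $v$ means to take one of these paths that has not yet been used, and append its edges to the edge list in breadth-first order from $v$. Only the paths that are used belong to $G$.

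IDs are assigned in the following increasing order:
\begin{enumerate}
\item the vertex $0$;
\item the cells, in reverse lexicographic order of $(x,s)$;
\item the hubs $H_D,\dots,H_1$;
\item the interior vertices of the fuses, with IDs decreasing from source to target along each fuse;
\item all remaining vertices.
\end{enumerate}
In particular, every source is smaller than the hub at the other end of its fuse, and
\begin{equation}\label{eq:ids}
c(y,s)>c(y,s+1)>\dots>c(y,\lambda(y))>c(y+1,s)
\end{equation}
whenever $c(y,s)\neq0$.

\begin{definition}[State $\ell_s$]
For $1\le s\le T$, define a labeling $\ell_s$ as follows.
\begin{itemize}
\item $\ell_s(0)=0$ and $\ell_s(H_x)=c(x,s)$.
\item A cell $c(x,j)$ is labeled by itself if $j\ge s$, and by $0$ otherwise.
\item On a fuse from $\sigma$ to $H_x$, the vertices up to $f_{s-1}$ are labeled $\ell_s(\sigma)$, and $f_s,\dots,f_T$ are labeled $c(x,s)$.
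\item Every vertex of $Q_v$ is labeled $\ell_s(v)$.
\end{itemize}
\end{definition}

We will show that $L=\ell_s$ after iteration $s$. In state $\ell_s$, every vertex points to a root. Only the $s$-th edges of fuses can have ends with different labels. Every other edge is \emph{idle}, meaning that applying the operator to it changes nothing.

\subsection{Edge List and Schedule}
The edge list is
\[
\text{prologue},\ E_T,\ E_{T-1},\ \dots,\ E_1,\ \text{epilogue}.
\]
The prologue and the epilogue each refresh every skeleton vertex once. The list $E_T$ consists of the $T$-th edges of all fuses.

For $1\le s<T$, we build $E_s$ as follows. To \emph{fire} a fuse means to append its $s$-th edge and then refresh its vertex $f_s$. First, for $y=(s-1)W+1,\dots,D+1$ in turn, perform two steps.
\begin{itemize}
\item \emph{Collect$(y)$.} For each $\delta\in\Delta$ with $y-\delta>(s-1)W$, fire the transfer fuse from $H_y$ to $H_{y-\delta}$. Take the tips $\delta$ before the other nodes.
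\item \emph{Serve$(y)$}, only if $sW<y\le D$. Fire the waiting fuse of $c(y,s+1)$. Next refresh every skeleton vertex $v$ with $\ell_{s+1}(v)=c(y,s+1)$. Then fire the waiting fuses of $c(y,j)$ for $j=s+2,\dots,\lambda(y)$, in this order.
\end{itemize}
After all these steps, finish $E_s$ with one more.
\begin{itemize}
\item \emph{Clean-up.} Refresh every skeleton vertex $v$ with $\ell_{s+1}(v)=0$, in increasing order of ID. Then append the $s$-th edges of all unfired fuses, with the starting fuses last.
\end{itemize}
Finally, in $E_1$ we replace the first edge $\edge{f_0,f_1}$ of every transfer or waiting fuse by the \emph{block}
\[
\edge{e_1,e_2},\dots,\edge{e_{h-1},e_h},\edge{f_0,f_1},\edge{\sigma,e_1}.
\]

Every edge now appears exactly once. A skeleton vertex is refreshed in the prologue, in the epilogue, at most once as part of a firing, and at most once more in each of $E_1,\dots,E_{T-1}$. So its $T+2$ paths suffice.

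\emph{Schedule.} In every iteration, the applications do their writes in list order, one application at a time. Each does its reads immediately before its writes, with one exception. In iteration $s+1$, within Serve$(y)$ of $E_s$, consider the fired fuses that share a value of $\lceil j/p\rceil$. The applications to their $s$-th edges all do their reads just before the first of them writes.

There are at most $p$ applications in such a group. The later ones wait on at most $p-1$ threads while the remaining thread processes the edges in between. For $p=1$, the schedule is a plain scan of the list. No two applications ever write at the same time, so the schedule is also an execution of the variant without atomic operations.

\subsection{Iteration Count Analysis}
\begin{lemma}[Refresh]\label{lem:refresh}
Suppose that $Q_v$ lies in a tree with root $r$ and that $L^2[v]=r$. Processing a refresh of $v$ makes all of $Q_v$ point to $r$. Any other change redirects an ancestor of a vertex of $Q_v$ to $r$.
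\end{lemma}
\begin{proof}
Each edge of the refresh has an end that is $v$ or was reached by an earlier edge. Since $h\ge2$, the application reads $r$ from that end. As $r$ is the smallest vertex of the tree, $z=r$.
\end{proof}

\begin{lemma}[First Iteration]\label{lem:first}
After iteration $1$, $L=\ell_1$.
\end{lemma}
\begin{proof}
The vertex $v$ is the smallest in $Q_v$, so the prologue makes each $Q_v$ a star with root $v$. We claim that the following conditions hold between blocks, until the first edges of the starting fuses are reached:
\begin{itemize}
\item $0$, the cells and the hubs are roots;
\item every skeleton vertex $v$ is a root or points to one;
\item every other vertex of $Q_v$ points to $v$ or to $L[v]$.
\end{itemize}
By Lemma~\ref{lem:refresh}, a refresh preserves these conditions and changes no skeleton label.

Consider a fuse with target $x$. Its $i$-th edges are processed in the order $i=T,\dots,2$. At the $i$-th edge, $f_i$ is $H_x$ or points to $H_x$, and $f_{i-1}$ is still a root. So $f_{i-1}$ is redirected to $H_x$.

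If the fuse has a block, the first $h$ edges of the block create the path
\[
e_1\to e_2\to\dots\to e_h\to H_x.
\]
The last edge $\edge{\sigma,e_1}$ reads this path and has $z=\sigma<H_x$. It redirects $e_1,\dots,e_h$ to $\sigma$ and does not write to $H_x$. This proves the claim.

The first edge of the starting fuse of column $x$ then redirects its vertex $f_1$ and the hub $H_x$ to $c(x,1)$. Now every skeleton vertex $v$ satisfies $L^2[v]=\ell_1(v)$, and $Q_v$ lies in the tree with that root. By Lemma~\ref{lem:refresh}, the epilogue produces $\ell_1$.
\end{proof}

\begin{lemma}[Sweep]\label{lem:sweep}
Let $1\le s<T$. Starting from $L=\ell_s$, processing $E_s$ with the schedule of iteration $s+1$ produces $L=\ell_{s+1}$.
\end{lemma}
\begin{proof}
Write $c_x=c(x,s)$. Call $c_x$ \emph{current} if it is not $0$, and call the cells $c(x,j)$ with $j>s$ \emph{future}. All labels are current cells, future cells or $0$. Any other vertex has no children, so its label changes only when one of its own edges is processed. We say that a skeleton vertex $v$ is \emph{at} $r$ if all of $Q_v$ points to $r$.

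We prove by induction on $y$ that the following hold at the end of Collect$(y)$.
\begin{enumerate}
\item[(a)] All future cells, and all $c_x$ with $x\ge y$, are roots.
\item[(b)] Each current $c_x$ with $x<y$ points to $c_{x+\delta}$, where $\delta$ is the largest element of $\Delta$ with $x+\delta\le y$.
\end{enumerate}
For $y=(s-1)W+1$, the step is empty and both statements hold.

\emph{The effect of one firing.} Consider a fired fuse with source $\sigma$ and target $x$, and put $r=\ell_s(\sigma)$. The cell $c_x$ is current. For transfer fuses this is part of the definition of Collect. For waiting fuses it follows from $y>sW$ and $\varphi\le W$.

The refreshes in the middle of Serve$(y)$ reach $\sigma$ or a vertex up to $f_s$ only if $\sigma$ is $H_y$ or $c(y,s+1)$. All fuses with those sources have been fired by then, because $y-W>(s-1)W$. Hence, until the firing, the vertices up to $f_{s-1}$ point to $r$ and $f_s$ is at $c_x$.

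Suppose that $r$ is still a root, as it will be in each case below. For $s=1$, the other edges of the block are then idle. By \eqref{eq:ids}, fuses are fired in non-increasing order of $r$. Every ancestor of $c_x$ is $c_x$ itself or the value $r$ of an earlier firing, so it is at least the present $r$. Thus the application has $z=r$. It redirects to $r$ the vertex $f_s$ and the \emph{chain}
\[
c_x,\ L[c_x],\ \dots,\ L^q[c_x],
\]
taken at the time of its reads. This remains true for early reads, since the intervening writes store larger values. The refresh that follows puts $f_s$ at $r$. Nothing else changes.

\emph{The pattern reappears.} Assume (a) and (b) for some $y\le D$. Let $\delta\in\Delta$ with $\delta>1$ and $c_{y+1-\delta}$ current. By (b), this cell points to $c_{y+1-(\delta-\delta^-)}$. By \eqref{eq:parent}, placing each node $\delta$ at the cell $c_{y+1-\delta}$ therefore gives a copy of $P$ with root $c_y$. The copy is complete if $y>sW$. Otherwise it consists of the nodes $\delta\le y-(s-1)W$, a set closed under taking parents.

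Collect$(y+1)$ has exactly one firing whose chain starts at each cell of the copy. To obtain (a) and (b) for $y+1$, it suffices to show that the whole copy ends up pointing to $c_{y+1}$ and that no other cell changes.

\emph{Case 1: $y\le sW$.} There is no step Serve$(y)$. Every chain in Collect$(y+1)$ lies within the copy together with the root $c_{y+1}$. Each cell of the copy starts a chain, so the claim follows.

\emph{Case 2: $y>sW$.} In Serve$(y)$, the chain for $c(y,j)$ starts at the foot of leg $\lceil j/p\rceil$. By the schedule, it is read before that leg has been changed. It thus consists of the $q$ cells of the leg followed by $c_y$. So the firings of Serve$(y)$ change no cells other than core cells.

After the first of these firings, $c_y$ points to the root $c(y,s+1)$. The skeleton vertices $v$ with $\ell_{s+1}(v)=c(y,s+1)$ are of two kinds.
\begin{itemize}
\item The cell $c(y,s+1)$ and the vertices up to $f_s$ on its fuse are already at $c(y,s+1)$.
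\item The hub $H_y$, the vertices after $f_s$ on fuses with target $y$, and the vertices up to $f_s$ on fuses with source $H_y$ are at $c_y$.
\end{itemize}
By Lemma~\ref{lem:refresh}, the refreshes put all of them at $c(y,s+1)$ and change no cell.

Collect$(y+1)$ begins with the tips. The tails are still intact, so the chain from a tip consists of the $q$ cells of its tail followed by the core cell from which the tail hangs. This core cell may point to a future cell, but the chain ends before reaching it. These chains partition the copy and move all of it to $c_{y+1}$. The remaining firings start at children of $c_{y+1}$ and change no cell. This completes the induction.

\emph{Clean-up.} Every fuse with $\ell_{s+1}(\sigma)\ne0$ has been fired, since its source is a future cell or a hub $H_y$ with $y>sW$. Together with Case 2, this shows that every skeleton vertex $v$ with $\ell_{s+1}(v)\neq0$ is now at $\ell_{s+1}(v)$.

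If $\ell_{s+1}(v)=0$, then every vertex of $Q_v$ points to $0$ or to a current cell. By (b) for $y=D+1$, each current cell points to $0$ or to a smaller current cell, so all these vertices lie in the tree of $0$. When Clean-up refreshes $v$, its parent is $0$ or has already been refreshed, so $L^2[v]=0$. Lemma~\ref{lem:refresh} puts $v$ at $0$. The state is now $\ell_{s+1}$, in which the remaining edges of $E_s$ are idle.
\end{proof}

\begin{theorem}[Slow Convergence]\label{thm:lower}
Let $h\ge2$ and $p,b\ge1$ be integers with $pb\ge2$. There is a connected graph with at most $4p^4(hb)^{2h}$ vertices and diameter at most $8pb+4h+6$ on which an execution of order $h$, with $p$ threads and a fixed edge list, has not converged after $pb$ iterations. Consequently, for all $n\ge2$,
\[
I(n,h,p)\ \ge\ p\left\lfloor\frac{(n/p^4)^{1/(2h)}}{2h}\right\rfloor .
\]
Both statements also hold without atomic operations.
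\end{theorem}
\begin{proof}
By Lemma~\ref{lem:first}, $L=\ell_1$ after iteration $1$. Suppose that $L=\ell_s$ after iteration $s<T$. In the next iteration, all edges before $E_s$ are idle. By Lemma~\ref{lem:sweep}, $E_s$ produces $\ell_{s+1}$, and all later edges are idle in that state. Hence $L=\ell_T$ after iteration $T$. In this state $c(D,T)\ne0$ is still a root.

Every hub is joined to $0$ by a fuse, every skeleton vertex lies on a fuse, and each $Q_v$ contains a Hamiltonian path. So $G$ is connected, and every vertex is within distance $2(T+h)+2T+3$ of $0$. This gives the diameter bound.

By Lemma~\ref{lem:pattern}, the number of fuses is at most
\[
D(|\Delta|+1+T)\le h^2DT=h^2WT^2 .
\]
Each fuse has at most $T+h+1\le2hT$ vertices, and $|Q_v|\le4T$. The number of vertices is therefore at most
\[
8h^3WT^4\le 8h^3(hb)^{2h-4}p^4b^4\le4p^4(hb)^{2h}.
\]

For the bound on $I$, let $b$ be the value of the floor. Then $4p^4(hb)^{2h}\le4n/4^h\le n$. If $pb\le1$, a single edge proves the bound.
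\end{proof}

\section{Upper Bound Analysis}
Let $h\ge3$ and $q=h-2$. Components do not interact, so we may assume that $G$ is connected and $n\ge2$.

Let $S_t$ be the set of labels in use after iteration $t$, with $S_0=V$. Let $R_t\subseteq S_t$ be the set of roots at that time. Every value that is written was first read from $L$ in the same iteration. Hence all labels lie in $S_t$ from then on. The algorithm has converged exactly when $|S_t|=1$.

\begin{definition}[Busy Application]
An application is \emph{busy} if some root stops being a root while the application is in progress, or if one of the sequences $w_0,\dots,w_h$ and $v_0,\dots,v_h$ is strictly decreasing. Let $B_t$ be the number of busy applications in iteration $t$.
\end{definition}

Consider an application that is not busy. Each of its two sequences meets a vertex that remains a root until the application ends. Thus $w_{h-1}=w_h$ and $v_{h-1}=v_h$ are roots. If they differed, the application would redirect the larger one and would be busy. So
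\begin{equation}\label{eq:quiet}
w_h=v_h=z,\ \text{and $z$ is a root.}
\end{equation}

\begin{lemma}[Cost of Keeping Labels]\label{lem:many}
For every $t\ge1$, $|S_t|-1\le3B_t$.
\end{lemma}
\begin{proof}
Let $y\in S_t$, say $L[x]=y$ after iteration $t$. If $L[x]$ changed during the iteration, then $y$ is the value $z$ of some application. If it did not change, then any application to an edge at $x$ has $z=y$. By \eqref{eq:quiet}, either this application is busy or $y\in R_{t-1}$. Hence
\[
|S_t|\le|R_{t-1}|+B_t .
\]

It remains to show that $|R_{t-1}|\le2B_t$ when $|R_{t-1}|\ge2$. Let $A$ be the vertex set of one tree at the start of iteration $t$. Call a pointer \emph{crossing} if exactly one of its ends lies in $A$. At the start there is none.

If a crossing pointer is written during the iteration, choose the application that writes the first one. Otherwise choose the application to any edge with exactly one end in $A$. The chosen application reads no crossing pointer, so each of its two sequences lies entirely inside $A$ or entirely outside. The sequences lie on opposite sides: in the first case because a crossing pointer is written, and in the second by the choice of edge.

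Thus the edge has exactly one end in $A$, and $w_h\ne v_h$. By \eqref{eq:quiet}, the application is busy. An application can be chosen only for the two trees that contain the ends of its edge, which proves the bound.
\end{proof}

\begin{lemma}[Supply of Busy Applications]\label{lem:few}
If $|S_t|=k\ge2$, then
\[
\sum_{t'>t}B_{t'}\le pk\left(1+\frac{k^{1/q}\ln k}{q}\right).
\]
\end{lemma}
\begin{proof}
At most $k$ roots stop being roots after iteration $t$. Each such event occurs during at most $p$ applications. This accounts for at most $pk$ busy applications.

For the others, let $\rho(x)$ be the rank of $x$ in $S_t$, and define
\[
\Phi=\sum_{x\in S_t,\ L[x]\ne x}\ln\bigl(\rho(x)-\rho(L[x])\bigr).
\]
The terms are nonnegative and never decrease, and $\Phi\le k\ln k$.

Suppose that an application reads $w_0>w_1>\dots>w_h$. The vertices $w_1,\dots,w_h$ lie in $S_t$. Put $g_i=\rho(w_i)-\rho(w_h)$, so that $k>g_1>\dots>g_{q+1}\ge1$. For $1\le i\le q$, the term of $w_i$ equals $\ln(g_i-g_{i+1})$ when $L[w_i]$ is read. It is at least $\ln g_i$ when the application ends. While the application is in progress, $\Phi$ therefore rises by at least
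\[
\sum_{i=1}^{q}\ln\frac{g_i}{g_i-g_{i+1}}
\ \ge\ \sum_{i=1}^{q}\frac{g_{i+1}}{g_i}
\ \ge\ qk^{-1/q}.
\]
The last step is the inequality of arithmetic and geometric means. The applications of one thread do not overlap in time, so each thread performs at most $k^{1+1/q}\ln k/q$ applications of this kind.
\end{proof}

\begin{theorem}[Guaranteed Convergence]\label{thm:upper}
For all $h\ge3$, $p\ge1$ and $n\ge2$, with atomic conditional assignments,
\[
I(n,h,p)=\mathcal{O}\bigl(p\,n^{1/(h-2)}\log n\bigr),
\]
where the constant is independent of $h$ and $p$.
\end{theorem}
\begin{proof}
Let $k=|S_t|\ge2$, and suppose that $|S_{t+\tau}|-1>(k-1)/2$. By Lemma~\ref{lem:many}, each of the $\tau$ intervening iterations has more than $(k-1)/6\ge k/12$ busy applications. Lemma~\ref{lem:few} gives
\[
\tau<12p\left(1+\frac{k^{1/q}\ln n}{q}\right).
\]
So $|S_t|-1$ is at least halved within $13p+12p\,k^{1/q}\ln n/q$ iterations.

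At most $\log_2n+1$ halvings are needed, and $k\le2n/2^j$ after $j$ of them. Since $1-2^{-1/q}\ge1/(2q)$,
\[
\frac1q\sum_{j\ge0}\left(\frac{2n}{2^j}\right)^{1/q}\le4n^{1/q}.
\]
The total is at most $13p(\log_2n+1)+48p\,n^{1/q}\ln n$ iterations.
\end{proof}

\section{Choosing the Order and the Number of Threads}
\subsection{Fixed Order}
\begin{corollary}[Order and Threads]\label{cor:fixed}
For fixed $h\ge2$ and $1\le p\le n^{1/8}$,
\[
\Omega\bigl(p\,n^{1/(4h)}\bigr)\le I(n,h,p)\le\mathcal{O}\bigl(p\,n^{3/h}\log n\bigr).
\]
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since $n/p^4\ge\sqrt n$. For $h\ge3$, use Theorem~\ref{thm:upper} and $1/(h-2)\le3/h$. For $h=2$, use $I(n,2,p)\le n-1$.
\end{proof}

In this range, the factor $p$ in the lower bound cancels the gain from dividing each iteration among $p$ threads. In our execution, some thread performs $\Omega(m\,n^{1/(4h)})$ applications, whereas a sequential search takes $\mathcal{O}(m)$ time.

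\begin{corollary}[Diameter]
For every fixed $h\ge2$, there are connected graphs of arbitrarily large diameter $d$ on which one thread, scanning a fixed edge list, needs $\Omega(d)$ iterations.
\end{corollary}
\begin{proof}
Take $p=1$ in Theorem~\ref{thm:lower} and let $b$ grow. The number of iterations exceeds $b$ and is at most $d$, while $d\le8b+4h+6$.
\end{proof}

As a function of the diameter alone, no fixed order improves on label propagation by more than a constant factor.

\subsection{Growing Order}
\begin{corollary}[Order Threshold]\label{cor:threshold}
Let $p=p(n)$ be at most polylogarithmic in $n$, and let $h=h(n)\ge2$. Then $I(n,h,p)$ is at most polylogarithmic in $n$ if and only if $h=\Omega(\log n/\log\log n)$.
\end{corollary}
\begin{proof}
If $h=\Omega(\log n/\log\log n)$, then $n^{1/(h-2)}$ is polylogarithmic and Theorem~\ref{thm:upper} applies. Conversely, Theorem~\ref{thm:lower} for one thread gives
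\[
n^{1/(2h)}\le2h\bigl(I(n,h,p)+1\bigr).
\]
For those $n$ with $h\le\log n$, the right side is polylogarithmic. Taking logarithms proves the claim.
\end{proof}

Theorem~\ref{thm:upper} also gives $\mathcal{O}(p\log n)$ iterations whenever $h\ge\log_2n+2$. The order $1024$ used in \cite{contour} meets this condition on every graph that can be stored. With atomic updates, that variant therefore has such a guarantee at all practical sizes. The default order $2$ can need $\lfloor n^{1/4}/4\rfloor$ iterations on one thread.

\section{Related Work}
The closest work is the \emph{Contour} paper \cite{contour}, which introduces the operators and evaluates their asynchronous use experimentally. As its authors note, the synchronous algorithm of order two is nearly identical to \emph{FastSV} \cite{fastsv}. The \emph{FastSV} paper observes that updating a single array preserves correctness. We know of no earlier lower bound for the asynchronous algorithm that is polynomial at every fixed order, and no earlier upper bound that improves with the order.

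Shiloach and Vishkin \cite{sv} obtain $\mathcal{O}(\log n)$ iterations using root tests and a special step for stagnant trees. Liu and Tarjan \cite{liutarjan} prove $\mathcal{O}(\log n)$ and $\mathcal{O}(\log^2n)$ step bounds for four simpler synchronous algorithms, and identify gaps in earlier analyses. Our proof of Theorem~\ref{thm:upper} follows their strategy of repeatedly halving the number of non-leaf vertices. Our results do not settle their conjecture about their algorithm P.

Andoni \emph{et al.} \cite{andoni} refute a conjectured $\mathcal{O}(\log d)$ bound for Hash-to-Min, using graphs of logarithmic diameter that require $\Omega(\log n)$ rounds. Bounds close to $\log d$ are attainable by more elaborate randomized algorithms, such as the $\mathcal{O}(\log d+\log\log_{m/n}n)$-time PRAM algorithm of Liu, Tarjan and Zhong \cite{ltz}.

Two of our tools come from the study of path compression with naive linking. Self-reproducing trees were used for lower bounds by Fischer \cite{fischer}, and by Tarjan and van Leeuwen \cite{tvl}. Measuring the logarithm of the gap between a vertex and its parent is also a standard technique there \cite{tvl,liutarjan}. Those lower bounds count the cost of a freely chosen sequence of complete finds. Here the finds are truncated and can split trees, and the same edge list must be processed in every iteration. The numbering of our pattern tree is a star addition chain \cite[Sec.~4.6.3]{knuth}. Jayanti and Tarjan \cite{jt} analyze concurrent union-find under arbitrary interleavings, and point out that an earlier algorithm can do work linear in the number of threads.

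\section{Conclusion}
We showed that asynchronous \emph{Contour} needs polynomially many iterations in the worst case at every fixed order. With atomic updates, fixed $h\ge2$ and $p\le n^{1/8}$ threads, the worst case is $p\,n^{\Theta(1/h)}$. For polylogarithmically many threads, order $\Theta(\log n/\log\log n)$ is the threshold for polylogarithmic convergence.

Several questions remain. For one thread and $h\ge3$, we place the exponent of $n$ between $1/(2h)$ and $1/(h-2)$ but do not determine it. Our upper bound does not cover non-atomic updates, and our lower bound does not cover the variants that mix order one with a higher order. The hard instances also rely on carefully chosen IDs and edge orders, so they are consistent with the small iteration counts measured in \cite{contour}.

\end{document}
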